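\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\dmax}{d_{\max}}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The Sharp Spectral Threshold for Size-Independent Semicontraction of Kuramoto-Sakaguchi Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Delabays and Bullo proved that a Kuramoto-Sakaguchi network with frustration $\varphi$ is semicontracting on its $\gamma$-cohesive set if the ratio $\lambda_2/\dmax$ of algebraic connectivity to maximal degree exceeds $\tau=\tan\gamma\tan\varphi$. Their rate does not depend on the number $n$ of oscillators. This paper determines how far such a guarantee extends when any consensus seminorm is allowed. For $\gamma,\varphi>0$ with $\gamma+\varphi<\pi/2$, we compute a critical ratio $\kappa_c$, equal to $1-\sqrt{1-\tau^2}$ when $\tau\le0.957$. First, for $\kappa>\kappa_c$, all weighted graphs with $\lambda_2/\dmax\ge\kappa$ are semicontracting at rate $c\,\dmax$, with $c>0$ independent of the graph. Second, for $0<\kappa<\kappa_c$, no choice of seminorms achieves this: suitable graphs and natural frequencies have cohesive synchronous states whose relaxation rate is polynomially small in $n$. We find the exact worst-case exponent of this relaxation rate. On random regular graphs of fixed degree $d\ge3$, the transition occurs at $\tau=(d-2)/d$.
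\end{abstract}

\section{Introduction}
A synchronized network is useful only if it recovers from perturbations in a reasonable time. For lossless diffusive couplings, the algebraic connectivity $\lambda_2$ controls this time, whatever the size of the network. The Kuramoto-Sakaguchi model~\cite{SSK}, which also describes lossy power grids~\cite{DJB}, adds a frustration $\varphi$ to the couplings. Two neighbors then influence each other unequally, and the imbalance can accumulate along paths.

Delabays and Bullo~\cite{DB} analyzed this model by combining winding cells~\cite{JHSB} with semicontraction theory~\cite{JCB,DSBV}. Consider the states whose phase differences along edges are at most $\gamma$. Their Theorem~3 gives semicontraction on this set, in the Euclidean consensus seminorm, when
\begin{equation}\label{eq:DB}
 \tau:=\tan\gamma\tan\varphi<\lambda_2/\dmax .
\end{equation}
Their Lemmas~1 and~2 give the rate $\lambda_2\cos\varphi\cos\gamma-\dmax\sin\varphi\sin\gamma$, in which the number $n$ of oscillators does not appear. This uniformity is the valuable feature of~\eqref{eq:DB}. Linear consensus theory~\cite{Mor,HT} applies to each fixed graph as soon as $\tau<1$, but gives no rate uniform in $n$.

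Here we find the best condition on $\lambda_2/\dmax$ that gives a uniform rate, for every $\tau\in(0,1)$ and over all consensus seminorms. If $\lambda_2/\dmax\ge\kappa$, with $\kappa$ above an explicit critical ratio $\kappa_c$, a uniform rate exists (Theorem~\ref{thm:fast}). If $\kappa<\kappa_c$, we construct weighted networks with two competing pacemakers that rule it out (Theorem~\ref{thm:slow}). For $\kappa\le0.71$, the sharp replacement for $\tau<\kappa$ is
\begin{equation}\label{eq:sharp}
 \tau<\sqrt{\kappa(2-\kappa)},
\end{equation}
with the case of equality left undecided. Beyond the threshold, the slowest cohesive synchronous state, over all such graphs and all natural frequencies, relaxes at rate $\dmax n^{-\alpha_*+o(1)}$. We determine $\alpha_*$ exactly.

The transition also occurs on typical sparse graphs. On random $d$-regular graphs, with $d\ge3$ fixed, it lies at $\tau=(d-2)/d$ (Theorem~\ref{thm:reg}). For $d=3$, condition~\eqref{eq:DB} stops near $\tau=0.057$, whereas the threshold is $1/3$.

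The closest earlier work outside oscillator theory is by Olesker-Taylor, Sauerwald, and Sylvester~\cite{OSS}. They reweight a $d$-regular expander so that adjacent edge weights have ratio at most $\beta$. The resulting reversible walk keeps a constant gap if $\beta\le1+\lambda_2/(32d)$, and can have a polynomially small gap if $\beta>d$. Our estimates allow non-reversible and time-varying weights, and reach the exact threshold. In their setting, they give the critical value $\beta=d-1$ on random regular graphs. The idea of biasing a walk toward two distant centers comes from~\cite{OSS}. Slow relaxation of phase-lagged networks is also studied, on several graph families, in~\cite{Mai}.

Our proofs draw on three further ideas. The gain obtained by leaving $\ell_2$ is classical for diffusions with drift~\cite{KS}. We combine a moment bound with a minorization as in Harris' theorem~\cite{HM}. Finally, the function $1-\sech$ below also relates spectrum to volume growth in infinite graphs~\cite{Fuj}.

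Sections~\ref{sec:model} and~\ref{sec:rates} fix the setting, and Sec.~\ref{sec:crit} computes $\kappa_c$. The three theorems are proved in Secs.~\ref{sec:fast}--\ref{sec:reg}.

\section{The Kuramoto-Sakaguchi model on weighted graphs}\label{sec:model}
Let $G$ be a connected undirected graph on $n\ge2$ vertices, with weights $a_{ij}\ge0$, Laplacian $L$, and maximal weighted degree $\dmax$. The second smallest eigenvalue of $L$ is $\lambda_2$. For $\kappa\in(0,1)$, let $\mathbb G_n(\kappa)$ be the set of such graphs with $\lambda_2/\dmax\ge\kappa$.

For $v\in\mathbb R^n$ we write
\[
 \av v=\frac1n\sum_iv_i,\qquad \|v\|_q=\av{|v|^q}^{1/q},\qquad \osc v=\max_iv_i-\min_iv_i .
\]
Powers of vectors, and inequalities between vectors or matrices, are entrywise.

\subsection{The dynamics}
The model is
\begin{equation}\label{eq:KS}
 \dot x_i=f_i(x):=\omega_i-\sum_ja_{ij}\bigl[\sin(x_i-x_j-\varphi)+\sin\varphi\bigr].
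\end{equation}
A state $x$ is \emph{synchronous} if $f(x)\in\operatorname{span}(\one)$. Every state is synchronous for a suitable vector $\omega$ of natural frequencies. The Jacobian $Df(x)$ does not depend on $\omega$. It has zero row sums and off-diagonal entries $a_{ij}\cos(x_i-x_j-\varphi)$.

\subsection{Cohesive states and their Jacobians}
The \emph{cohesive set} $\Delta_G(\gamma)$ consists of the states for which $x_i-x_j$ lies in $[-\gamma,\gamma]$ modulo $2\pi$ on every edge. \emph{Throughout the paper, $\gamma,\varphi>0$ are fixed and $\gamma+\varphi<\pi/2$.} Set
\[
 \ell=\cos(\gamma+\varphi),\qquad u=\cos(\gamma-\varphi),\qquad \sigma=\tfrac12\log(u/\ell),
\]
so that $\tanh\sigma=\tau$. Let $\mathcal W$ be the set of matrices $W=(w_{ij})$ with zero row sums and
\begin{equation}\label{eq:W}
 \ell a_{ij}\le w_{ij}\le a_{ij},\qquad |w_{ij}-w_{ji}|\le(u-\ell)a_{ij}\qquad(i\ne j).
\end{equation}
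Since $\cos(\theta-\varphi)-\cos(\theta+\varphi)=2\sin\theta\sin\varphi$, we have $Df(x)\in\mathcal W$ for all $x\in\Delta_G(\gamma)$. Each $W\in\mathcal W$ generates an irreducible Markov chain, so its zero eigenvalue is simple.

\section{Semicontraction and relaxation rates}\label{sec:rates}
A \emph{consensus seminorm} is a seminorm $\|\cdot\|_*$ with kernel $\operatorname{span}(\one)$. If $W\one=0$, its logarithmic seminorm satisfies $\mu_*(W)\le-c$ exactly when $\|e^{tW}v\|_*\le e^{-ct}\|v\|_*$ for all $v$ and $t\ge0$. We use two rates.

\textbf{Optimal semicontraction rate.} We let $c(G)$ be the supremum of the numbers $c$ for which some consensus seminorm satisfies $\mu_*(Df(x))\le-c$ on all of $\Delta_G(\gamma)$.

\textbf{Slowest relaxation rate.} We let $r(G)$ be the infimum of $-\operatorname{Re}\lambda$ over all $x\in\Delta_G(\gamma)$ and all nonzero eigenvalues $\lambda$ of $Df(x)$. It describes the slowest cohesive synchronous state as $\omega$ varies.

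On $\mathbb R^n/\operatorname{span}(\one)$, any logarithmic norm bounds the spectral abscissa from above. Hence
\begin{equation}\label{eq:cr}
 c(G)\le r(G).
\end{equation}
Both rates scale linearly with the weights. \emph{In the proofs we normalize $\dmax=1$}, except where a graph is given with explicit weights.

A \emph{transition matrix of duration $t$} is a product $P=e^{t_1W_1}\cdots e^{t_kW_k}$ with $W_j\in\mathcal W$, $t_j\ge0$, and $\sum_jt_j=t$. It is row stochastic. The exponential is monotone on Metzler matrices, and $W_j\ge-I-\ell L$. Therefore
\begin{equation}\label{eq:minor}
 P\ge e^{-t}H_t,\qquad H_t:=e^{-\ell tL}.
\end{equation}

We also use the standard converse Lyapunov construction. Suppose that $\osc(Pv)\le Ae^{-ct}\osc v$ for all transition matrices $P$, where $t$ is the duration of $P$. Then
\begin{equation}\label{eq:semi}
 \|v\|_*=\sup_Pe^{ct}\osc(Pv)
\end{equation}
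is a consensus seminorm between $\osc v$ and $A\osc v$. Since $Pe^{t'W}$ is again a transition matrix, $\mu_*(W)\le-c$ for all $W\in\mathcal W$.

\section{The critical ratio}\label{sec:crit}
One scalar problem governs both our estimates and our examples. For $s\ge0$ and $\alpha\ne0$, define $h(s)=1-\sech s$ and
\begin{equation}\label{eq:g}
 g_\alpha(s)=\frac{\sinh(\alpha s)\sinh((1+\alpha)s-\sigma)}{\alpha\cosh s}
 =\frac{\cosh((1+2\alpha)s-\sigma)-\cosh(s-\sigma)}{2\alpha\cosh s}.
\end{equation}
By continuity, set $g_0(s)=s\sinh(s-\sigma)/\cosh s$. For $s>0$, the value $g_\alpha(s)$ is strictly increasing in $\alpha$, being a difference quotient of a strictly convex function. For $\alpha\ge0$, the function $g_\alpha$ is negative on $(0,\sigma/(1+\alpha))$, is positive beyond that interval, and tends to infinity. For $\alpha\ge0$, let
\begin{equation}\label{eq:K}
 K(\alpha)=\sup\{\E h(S):\ \E g_\alpha(S)\le0\},
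\end{equation}
where $S$ ranges over nonnegative random variables with finitely many values. The \emph{critical ratio} is $\kappa_c=K(0)$.

\begin{lemma}[The scalar problem]\label{lem:K}
Let $\alpha\ge0$.
\begin{enumerate}
\item[(i)] We have $h(\sigma/(1+\alpha))\le K(\alpha)<1$, and there is $\nu>0$ such that $h-\nu g_\alpha\le K(\alpha)$ on $[0,\infty)$.
\item[(ii)] The function $K$ is strictly decreasing and tends to $0$.
\item[(iii)] The critical ratio is
\begin{equation}\label{eq:kc}
 \kappa_c=1-\frac{\sigma}{\max_{y\ge0}\,(\sigma\cosh\sigma\cosh y-y\sinh\sigma\sinh y)}.
\end{equation}
It equals $1-\sqrt{1-\tau^2}$ exactly when $\sigma\le2\tanh\sigma$, that is, when $\tau\le0.9575\ldots$
\item[(iv)] If $\alpha>0$ and $\sigma/(1+\alpha)\le4/3$, then $K(\alpha)=h(\sigma/(1+\alpha))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The constant $S=\sigma/(1+\alpha)$ gives the lower bound. If $\E h(S)\to1$ along a sequence, then $S\to\infty$ in probability and $\E g_\alpha(S)\to\infty$. Thus $K(\alpha)<1$. Problem~\eqref{eq:K} is linear in the law of $S$ and strictly feasible, so Lagrange duality provides a multiplier $\nu\ge0$. It is nonzero because $\sup h=1$.

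(ii) Let $\alpha'>\alpha$. The continuous function $h-\nu g_{\alpha'}$ is strictly below $K(\alpha)$ for $s>0$, vanishes at $s=0$, and tends to $-\infty$. Hence $K(\alpha')\le\max(h-\nu g_{\alpha'})<K(\alpha)$. Next, $g_\alpha\ge-e^\sigma/(2\alpha)$ for $\alpha>0$, and $g_\alpha\to\infty$ uniformly on $[\varepsilon,\infty)$ as $\alpha\to\infty$, for each $\varepsilon>0$. Thus $K(\alpha)\le\sup(h-g_\alpha)\to0$.

(iii) Put $B=\sigma/\sinh\sigma$ and $\psi(y)=\sigma\coth\sigma\cosh y-y\sinh y$. The addition formula for $\cosh$ gives
\[
 B-g_0(s)=\psi(s-\sigma)\sech s .
\]
So $\E g_0(S)\le0$ implies $\E\sech S\ge B/\max\psi$. The function $\psi$ is even, and
\[
 \psi'(y)=(\sigma\coth\sigma-1-y\coth y)\sinh y .
\]
Its maximizers are therefore $\pm y_0$, where $y_0=0$ if $\sigma\coth\sigma\le2$, and $0<y_0<\sigma$ otherwise. Some law on $\{\sigma-y_0,\sigma+y_0\}$ has $\E g_0(S)=0$, and it attains the bound. Finally, $B/\psi(0)=\sech\sigma=\sqrt{1-\tau^2}$.

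Part (iv) is proved in Appendix~\ref{app:closed}.
\end{proof}

\section{Uniform semicontraction above the critical ratio}\label{sec:fast}
We follow densities under the adjoint equation $\dot p=W(t)^\top p$, with $W(t)\in\mathcal W$ piecewise constant. The mean $\av p$ is conserved, and a nonzero $p(0)\ge0$ becomes positive immediately. For a positive vector $z$, define
\[
 \mathcal E_\alpha(z)=\frac1n\sum_{i<j}a_{ij}(z_i^2+z_j^2)\,g_\alpha\bigl(|\log(z_i/z_j)|\bigr).
\]

\begin{lemma}[Evolution of moments]\label{lem:mom}
Let $\alpha>-1$, $\alpha\neq0$, and $q=1/(1+\alpha)$. For a positive solution $p$, set $z=p^{q/2}$ and $M=\av{z^2}$. Then
\[
 \alpha^{-1}\dot M\ge2q\sqrt{\ell u}\;\mathcal E_\alpha(z).
\]
\end{lemma}

\begin{proof}
Grouping terms by edges gives
\[
 \frac{\dot M}\alpha=\frac qn\sum_{i<j}\frac{p_j^{q-1}-p_i^{q-1}}\alpha\,(w_{ij}p_i-w_{ji}p_j).
\]
Each term is symmetric in $i,j$, so assume $z_i/z_j=e^s\ge1$. The first factor equals $2(z_iz_j)^{-\alpha}\sinh(\alpha s)/\alpha\ge0$. By~\eqref{eq:W}, the second is
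\begin{align*}
 w_{ij}(p_i-p_j)-(w_{ji}-w_{ij})p_j&\ge a_{ij}(\ell p_i-up_j)\\
 &=2a_{ij}\sqrt{\ell u}\,(z_iz_j)^{1+\alpha}\sinh((1+\alpha)s-\sigma).
\end{align*}
Multiply the factors and use $2z_iz_j\cosh s=z_i^2+z_j^2$.
\end{proof}

Call a family of normalized graphs \emph{$\alpha$-coercive} if there are constants $\kappa,b>0$ and $C\ge1$ such that every member satisfies $\lambda_2\ge\kappa$ and
\[
 \mathcal E_\alpha(z)\ge b\bigl(\av{z^2}-C\av z^2\bigr)\qquad\text{for all }z>0.
\]
For such a family, Lemma~\ref{lem:mom} gives a constant $b_1>0$ with
\begin{equation}\label{eq:drift}
 \alpha^{-1}\dot M\ge b_1M\qquad\text{whenever } M\ge2C\av z^2 .
\end{equation}

\begin{lemma}[Coercivity from connectivity]\label{lem:coer}
The family $\bigcup_n\mathbb G_n(\kappa)$ is $\alpha$-coercive for each $\alpha>0$ with $K(\alpha)<\kappa$. If $\kappa>\kappa_c$, it is also $\alpha$-coercive for some $\alpha\in(-1/2,0)$.
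\end{lemma}

\begin{proof}
Suppose that $h-\nu g_\alpha\le\kappa'$, with $\nu>0$ and $0<\kappa'<\kappa$. Since
\[
 (z_i^2+z_j^2)\,h\bigl(|\log(z_i/z_j)|\bigr)=(z_i-z_j)^2
\]
and all degrees are at most one,
\[
 \nu\mathcal E_\alpha(z)\ge\tfrac1nz^\top Lz-\kappa'\av{z^2}\ge(\kappa-\kappa')\av{z^2}-\kappa\av z^2 .
\]
Lemma~\ref{lem:K}(i) now gives the first claim.

For the second, take $\kappa'\in(\kappa_c,\kappa)$ and the multiplier $\nu$ for $\alpha=0$. If $\alpha_0\in(-1/2,0)$, then $g_{\alpha_0}(s)\to e^{-\sigma}/(2|\alpha_0|)$ as $s\to\infty$. Choose $\alpha_0$ and $s_1$ so that $\nu g_{\alpha_0}\ge1$ on $[s_1,\infty)$. By monotonicity in $\alpha$, we have $h-\nu g_\alpha\le0$ there for all $\alpha\ge\alpha_0$. On $[0,s_1]$, the functions $g_\alpha$ converge uniformly to $g_0$ as $\alpha\to0$. Thus $h-\nu g_\alpha\le\kappa'$ everywhere for some $\alpha\in(\alpha_0,0)$.
\end{proof}

\begin{lemma}[From moments to contraction]\label{lem:contr}
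Suppose that a family is $\alpha$-coercive for some $\alpha\in(-1/2,0)$. There is $c>0$ such that, on every graph of the family, every transition matrix of duration $t$ satisfies
\[
 \osc(Pv)\le3\sqrt n\,e^{-ct}\osc v .
\]
\end{lemma}

\begin{proof}
Here $q=1/(1+\alpha)\in(1,2)$. If $p\ge0$ and $\av p=1$, Jensen's inequality gives $\av z\le1$. By~\eqref{eq:drift}, $M$ then decays exponentially as long as $M\ge2C$. Homogeneity and $|P^\top p|\le P^\top|p|$ yield, for all $p\in\mathbb R^n$,
\begin{equation}\label{eq:LY}
 \|P^\top p\|_q\le e^{-b_2t}\|p\|_q+2C\|p\|_1,\qquad b_2=|\alpha|b_1/q .
\end{equation}

The matrix $H_t-\one\one^\top/n$ has norm at most $2$ on $\ell_1$ and at most $e^{-\ell\kappa t}$ on $\ell_2$. By Riesz-Thorin interpolation, its norm on $\ell_q$ is at most $\varepsilon_t=2e^{-2|\alpha|\ell\kappa t}$. By~\eqref{eq:minor}, $P-e^{-t}H_t$ is nonnegative with row sums $1-e^{-t}$. Hence, if $\av p=0$,
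\begin{equation}\label{eq:Doeb}
 \|P^\top p\|_1\le(1-e^{-t})\|p\|_1+e^{-t}\varepsilon_t\|p\|_q .
\end{equation}

Choose $T$ with $e^{-b_2T}\le1/4$ and $\varepsilon_T\le1/(16C)$. Set
\[
 \delta=\frac{e^{-T}}{4C},\qquad V(p)=\|p\|_1+\delta\|p\|_q,\qquad e^{-cT}=1-\tfrac12e^{-T}.
\]
The constants $T,\delta,c$ depend only on the family. For $P$ of duration $T$ and $\av p=0$, Eqs.~\eqref{eq:LY} and~\eqref{eq:Doeb} give
\[
 V(P^\top p)\le(1-\tfrac12e^{-T})\|p\|_1+\tfrac\delta2\|p\|_q\le e^{-cT}V(p).
\]
Split a general $P$ into pieces of duration $T$ and a final shorter piece, which does not increase $\|\cdot\|_1$. As $e^{cT}\le2$, we obtain $\|P^\top p\|_1\le2e^{-ct}V(p)$. For $p=n(e_i-e_j)$ we have $V(p)\le3\sqrt n$ and
\[
 (Pv)_i-(Pv)_j\le\tfrac12\|P^\top p\|_1\osc v ,
\]
which proves the claim.
\end{proof}

These lemmas give our first theorem.

\begin{theorem}[Size-independent semicontraction]\label{thm:fast}
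Let $\kappa_c<\kappa<1$. There is $c=c(\kappa,\gamma,\varphi)>0$ such that, for every $n$ and every $G\in\mathbb G_n(\kappa)$, some consensus seminorm satisfies
\[
 \mu_*(Df(x))\le-c\,\dmax\quad\text{on }\Delta_G(\gamma),
 \qquad \osc v\le\|v\|_*\le3\sqrt n\osc v .
\]
\end{theorem}

\begin{proof}
Apply Lemmas~\ref{lem:coer} and~\ref{lem:contr}, and take the seminorm~\eqref{eq:semi}.
\end{proof}

The seminorm depends on $G$ and is not given in closed form. Its comparison with $\osc$ makes the estimate concrete. If the segment between two trajectories stays cohesive, the oscillation of their difference shrinks by any fixed factor in time $O(\log n/\dmax)$.

\section{Slow synchronous states below the critical ratio}\label{sec:slow}
Positive values of $\alpha$ correspond to moments of order $q<1$. They limit how slowly a state can relax.

\begin{lemma}[Lower bound on the relaxation rate]\label{lem:lower}
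If a family is $\alpha$-coercive for some $\alpha>0$, there is $c>0$ such that each member satisfies $r(G)\ge c\,n^{-\alpha}(1+\log n)^{-3}$.
\end{lemma}

\begin{proof}
Fix $W\in\mathcal W$ and a vertex $i$, and let $p(t)=ne^{tW^\top}e_i$. Since $q<1$ and $\av p=1$, we have $n^{q-1}\le M\le1$ at all times. By~\eqref{eq:drift}, there is a time $t_i\le(\log n)/(\alpha b_1)$ at which $M<2C\av z^2$.

Put $\varepsilon=1/(8C)$. At time $t_i$, the Paley-Zygmund inequality shows that $U=\{k:z_k\ge\av z/2\}$ has at least $\varepsilon n$ elements. On $U$ we have $z_k^2\ge\varepsilon n^{q-1}$, so
\[
 p(t_i)\ge\varepsilon^{1+\alpha}n^{-\alpha}\one_U .
\]
Choose $t_0$ with $e^{-\ell\kappa t_0}\le\varepsilon/8$, and let $y=\int_{t_0}^{t_0+1}H_t\one_U\,dt$. Then $\|y-\av{\one_U}\one\|_1\le\varepsilon/8$. Hence $y_k\ge\varepsilon/2$ for at least $3n/4$ vertices $k$.

With $T=1+\log n$, consider the stochastic matrix
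\[
 \Gamma=(I-TW)^{-1}=\frac1T\int_0^\infty e^{-t/T}e^{tW}\,dt .
\]
Restrict the integral to $[t_i+t_0,t_i+t_0+1]$ and apply~\eqref{eq:minor}. This shows that row $i$ of $\Gamma$ has at least $3n/4$ entries of size at least $2\zeta/n$, where $\zeta=c_1n^{-\alpha}/T$ and $c_1>0$ depends only on the family. Any two rows therefore satisfy $\sum_k\min(\Gamma_{ik},\Gamma_{jk})\ge\zeta$.

By Dobrushin's inequality, $\Gamma$ contracts $\max_{i,j}|v_i-v_j|$ by the factor $1-\zeta$, also for complex $v$. Every eigenvalue $\lambda\ne0$ of $W$ thus has $|1-T\lambda|\ge1+\zeta$. Let $a=-\operatorname{Re}\lambda$. Since $I+W$ is stochastic, $|1+\lambda|\le1$, that is, $|\lambda|^2\le2a$. Consequently
\[
 1+2\zeta\le|1-T\lambda|^2=1+2Ta+T^2|\lambda|^2\le1+4T^2a,
\]
and $a\ge\zeta/(2T^2)$.
\end{proof}

Conversely, every strictly feasible law in~\eqref{eq:K} can be turned into a network.

\begin{lemma}[Two competing pacemakers]\label{lem:ex}
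Let $\alpha>0$, and let $S\ge0$ take finitely many values, with $\E h(S)>\kappa$ and $\E g_\alpha(S)<0$. There is a constant $C$ such that, for all large $n$, some $G\in\mathbb G_n(\kappa)$ has $r(G)\le C\dmax n^{-\alpha}$.
\end{lemma}

\begin{proof}[Outline; the full proof is in Appendix~\ref{app:ex}]
Each pacemaker is surrounded by layers of exponentially growing size. A value $s$ of $S$ gives edges between layers whose sizes have ratio $e^{2s}$. The graph then has $\lambda_2/\dmax$ at least close to $\E h(S)$. The phase increases outward by $\gamma$, modulo $2\pi$, along these edges. The condition $\E g_\alpha(S)<0$ then ensures that the outside influences each pacemaker only at rate $O(n^{-\alpha})$.
\end{proof}

\begin{theorem}[Sharpness and exact exponent]\label{thm:slow}
Let $0<\kappa<\kappa_c$ and $\alpha_*=\inf\{\alpha\ge0:K(\alpha)<\kappa\}$. Then $0<\alpha_*<\infty$ and, as $n\to\infty$,
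\[
 \inf_{G\in\mathbb G_n(\kappa)}\frac{c(G)}{\dmax}\ \le\ \inf_{G\in\mathbb G_n(\kappa)}\frac{r(G)}{\dmax}\ =\ n^{-\alpha_*+o(1)} .
\]
If moreover $\kappa\le1/2$, then
\begin{equation}\label{eq:alpha}
 \alpha_*=\frac{\operatorname{artanh}(\tan\gamma\tan\varphi)}{\operatorname{artanh}\sqrt{\kappa(2-\kappa)}}-1 .
\end{equation}
\end{theorem}

\begin{proof}
Whenever $K(\alpha)>\kappa$, some $S$ has $\E h(S)>\kappa$ and $\E g_\alpha(S)<0$. Indeed, mix a nearly optimal law with a small mass at a point where $g_\alpha<0$. Doing this at $\alpha=0$ and using continuity in $\alpha$ shows that $\alpha_*>0$. Lemma~\ref{lem:K}(ii) gives $\alpha_*<\infty$.

For $0<\alpha<\alpha_*$, strict monotonicity gives $K(\alpha)>\kappa$, so Lemma~\ref{lem:ex} applies. For $\alpha>\alpha_*$, we have $K(\alpha)<\kappa$, so Lemmas~\ref{lem:coer} and~\ref{lem:lower} apply. This determines the exponent of $r$, and~\eqref{eq:cr} gives the bound on $c$.

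Suppose that $\kappa\le1/2$. Then $s_\kappa=\operatorname{artanh}\sqrt{\kappa(2-\kappa)}$ satisfies $h(s_\kappa)=\kappa$ and $s_\kappa\le\operatorname{arcosh}2<4/3$. We have $\sigma>s_\kappa$, since otherwise Lemma~\ref{lem:K}(iii) would give $\kappa_c=h(\sigma)\le\kappa$. Lemma~\ref{lem:K}(iv) now gives $K(\sigma/s_\kappa-1)=\kappa$, which proves~\eqref{eq:alpha}.
\end{proof}

For $\kappa\le0.71$ we have $\sqrt{\kappa(2-\kappa)}<0.9575$. By Lemma~\ref{lem:K}(i) and~(iii), Theorem~\ref{thm:fast} then applies under~\eqref{eq:sharp}, and Theorem~\ref{thm:slow} applies under the opposite strict inequality.

The exact exponent concerns $r(G)$. For $c(G)$ we have only polynomial bounds on both sides. To obtain the lower one, take $T=\log(2n)/(\ell\kappa)$, so that all entries of $H_T$ are at least $1/(2n)$. By~\eqref{eq:minor}, transition matrices of duration $T$ contract $\osc$ by the factor $1-e^{-T}/2$. Hence $c(G)\ge\dmax\,n^{-1/(\ell\kappa)-o(1)}$ on $\mathbb G_n(\kappa)$.

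\section{The transition on random regular graphs}\label{sec:reg}
Fix $d\ge3$. Let $G_{n,d}$ be a uniformly random simple $d$-regular graph with unit weights, where $nd$ is even. Put
\[
 \alpha_d=\frac{2\sigma}{\log(d-1)}-1 ,
\]
which has the same sign as $\tau-(d-2)/d$.

\begin{theorem}[Random regular graphs]\label{thm:reg}
The following hold, with constants $c,C>0$ depending only on $d,\gamma,\varphi$.
\begin{enumerate}
\item[(i)] If $\tau<(d-2)/d$, then $c(G_{n,d})\ge c$ with probability tending to one.
\item[(ii)] If $\tau>(d-2)/d$, every connected unit-weight graph with $n$ vertices and degrees at most $d$ satisfies $c(G)\le r(G)\le Cn^{-\min(\alpha_d,1)}\log n$.
\item[(iii)] If $0<\alpha_d\le1$, then $\log r(G_{n,d})/\log n\to-\alpha_d$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Lower bounds.} We use two known properties, each holding with probability tending to one. First, $\lambda_2\ge d-2\sqrt{d-1}-o(1)$~\cite{Fri}. Second, for each $\tau''<(d-2)/d$ there is $\delta>0$ such that every set $U$ of at most $\delta n$ vertices has at least $\tau''d|U|$ boundary edges~\cite[Theorem~4.16]{HLW}.

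Let $\alpha\ge0$ and $s_0=\sigma/(1+\alpha)$. We can write
\[
 g_\alpha(s)=\Theta(s)\cosh s_0\,(\tanh s-\tanh s_0),\qquad
 \Theta(s)=\frac{\sinh(\alpha s)}\alpha\,\frac{\sinh((1+\alpha)(s-s_0))}{\sinh(s-s_0)},
\]
with $\Theta(s)=s$ when $\alpha=0$. The last quotient lies between $1+\alpha$ and $(1+\alpha)e^{\alpha|s-s_0|}$, and $e^{-\alpha s}\sinh(\alpha s)$ is nondecreasing in $s$. Hence $\Theta(s)\ge\Theta(s_0)$ for $s\ge s_0$, and $\Theta(s)\le\Theta(s_0)$ for $s\le s_0$. With $1/\nu=\Theta(s_0)\cosh s_0$, this gives $\tanh s-\nu g_\alpha(s)\le\tanh s_0$.

If also $\alpha>\alpha_d$, then $\tanh s_0<(d-2)/d$. We thus have
\begin{equation}\label{eq:tanh}
 \tanh s-\nu g_\alpha(s)\le\tau'\quad(s\ge0)\qquad\text{for some }\tau'\in\bigl(0,\tfrac{d-2}d\bigr).
\end{equation}
If $\alpha_d<0$, start from $\alpha=0$ and repeat the second paragraph of the proof of Lemma~\ref{lem:coer}, with $\tanh$ in place of $h$. This gives~\eqref{eq:tanh} for some $\alpha\in(-1/2,0)$.

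Choose $\tau''\in(\tau',(d-2)/d)$ and the corresponding $\delta$. For $z>0$, let $y_0=(\av z/\delta)^2$. Each set $\{z^2>y\}$ with $y\ge y_0$ has at most $\delta n$ elements. Integrating the boundary estimate over these $y$ gives, for the normalized weights $1/d$,
\[
 \nu\mathcal E_\alpha(z)\ge\frac1{dn}\sum_{\text{edges }ij}|z_i^2-z_j^2|-\tau'\av{z^2}
 \ge(\tau''-\tau')\av{z^2}-\delta^{-2}\av z^2 .
\]
The graphs with the two properties therefore form an $\alpha$-coercive family. Lemma~\ref{lem:contr} and~\eqref{eq:semi} prove (i). Lemma~\ref{lem:lower}, applied for each $\alpha>\alpha_d$, proves the lower bound in (iii).

\emph{Upper bounds.} For distinct vertices $a,b$, set
\[
 D_i=\min(\dist(i,a),\dist(i,b)),\qquad x_i=\gamma D_i,\qquad m_i=e^{-2\sigma D_i}.
\]
The state $x$ is cohesive. Its Jacobian satisfies $m_iw_{ij}=m_jw_{ji}$, because $w_{ij}=u$ and $w_{ji}=\ell$ on edges with $D_i=D_j+1$. For every nonconstant $v$, the Rayleigh principle gives
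\[
 r(G)\le\frac{\sum_{i<j}m_iw_{ij}(v_i-v_j)^2}{\min_y\sum_im_i(v_i-y)^2}.
\]
Take $v_i=\operatorname{sign}(\dist(i,b)-\dist(i,a))$. The vertices $a,b$ make the denominator at least $2$. The numerator is at most $4d\sum_{i\in X}m_i$, where $X$ is the set of vertices whose distances to $a$ and $b$ differ by at most $2$.

Choose $a\ne b$ uniformly at random, and put $\bar\alpha=\min(\alpha_d,1)$. If $i\in X$ and $D_i=k$, both $a$ and $b$ lie in the ball of radius $k+2$ around $i$. This ball has at most $C_1(d-1)^k$ vertices. Thus
\[
 \E\sum_{i\in X}m_i\le n\sum_{k\ge0}(d-1)^{-(1+\bar\alpha)k}\min\Bigl\{1,\frac{C_1(d-1)^k}n\Bigr\}^2 .
\]
As $1+\bar\alpha\le2$, each term of the series is $O(n^{-1-\bar\alpha})$. The terms with $k>\log_{d-1}n$ have a sum of that same order. Some pair $a,b$ therefore proves (ii), and this also completes (iii).
\end{proof}

The slow states in (ii) have zero winding vector. Thus the slowdown already occurs in the winding cell of the in-phase state.

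The proof also locates the threshold for the reweighted walks of~\cite{OSS} on $G_{n,d}$. Let the weights $\eta_{ij}$ of adjacent edges have ratio at most $\beta$, with $1<\beta<d-1$. The rates $w_{ij}=\eta_{ij}/(d\max_k\eta_{ik})$ satisfy~\eqref{eq:W} for the normalized graph, with $\gamma=\varphi$, $u=1$, and $\ell=1/\beta$. By Lemma~\ref{lem:contr}, their spectral gap is bounded below, uniformly in $\eta$. The walk with weights $\eta$ has the same Dirichlet form and a smaller reversing measure, so its gap is no smaller. For $\beta>d-1$, the weights $\eta_{ij}=\beta^{-\min(D_i,D_j)}$ and the test vector above give a polynomially small gap.

\section{Conclusion}
The ratio $\lambda_2/\dmax$ singled out in~\cite{DB} guarantees size-independent semicontraction down to the critical value~\eqref{eq:kc}, and no further. For small $\tau$, the required ratio drops from $\tau$ to about $\tau^2/2$. Below this value, the obstruction is an actual synchronous state, so no other seminorm can remove it.

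Our lower bounds use natural frequencies adapted to the graph, and say nothing about identical or random frequencies. We also leave open the case $\kappa=\kappa_c$, and whether the worst-case exponent of $c(G)$ equals $\alpha_*$.

\appendix
\section{Construction of the slow networks (Lemma~\ref{lem:ex})}\label{app:ex}
Let $S$ take the value $s_k$ with probability $\xi_k$. Both assumed inequalities survive small changes of $\sigma$ and of the $s_k$. Decreasing $\gamma$ only shrinks the cohesive set, so we may assume $\gamma=2\pi Q_1/Q$ with positive integers $Q_1,Q$. Next, choose a small $\delta>0$ and move each $s_k$ by at most $Q\delta$, so that
\[
 s_k=m_k\delta,\qquad m_k\ge1\text{ an integer},\qquad m_k\equiv Q_1\pmod Q .
\]
Put $m=\max_km_k$ and $\rho_k^\pm=\xi_ke^{\pm s_k}/(2\cosh s_k)$. Then $\sum_k(\rho_k^++\rho_k^-)=1$.

Let $R\ge m$ be a multiple of $Q$, and let $N\ge R+m$. Below, $o(1)$ refers to $R\to\infty$, uniformly in $N$ and $n$.

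\textbf{Vertices and phases.} The vertices are divided into classes. There are two identical \emph{traps}, each with levels $j=0,\dots,N$. Level $j$ has $n_j=\lceil Re^{2\delta j}\rceil$ vertices, all with phase $2\pi j/Q$. There are also common classes $Z_1,\dots,Z_Q$. The class $Z_b$ has phase $2\pi b/Q$, with
\[
 |Z_b|=R^bn_N\quad(b<Q),\qquad |Z_Q|\ge R^Qn_N .
\]
For $j>N$, ``level $j$'' means the class $Z_b$ with $b\equiv j\pmod Q$. Once $R$ is fixed and $n$ is large, we take $N$ as large as possible and put all remaining vertices in $Z_Q$. Then $n=O(e^{2\delta N})$.

\textbf{Edges.} To \emph{link $X$ to $Y$ with strength $\rho$}, add the weight $\rho/|Y|$ to every pair in $X\times Y$. This adds $\rho$ to the degrees in $X$, and $\rho|X|/|Y|$ to those in $Y$. We use the following links.
\begin{enumerate}
\item[(a)] In each trap, for each $k$ and $0\le j\le N$, link level $j$ to level $j+m_k$ with strength $\rho_k^+$.
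\item[(b)] In each trap, for each $k$ and $0\le j<m_k$, link level $j$ to level $j+R$ with strength $\rho_k^-$.
\item[(c)] For $b<Q$, link $Z_b$ to $Z_{b+1}$ with strength $1$. Also join every two vertices of $Z_Q$ with weight $1/|Z_Q|$.
\end{enumerate}
Modulo $2\pi$, the phase differences are $\gamma$ in (a), zero in (b), and at most $2\pi/Q\le\gamma$ in (c). The resulting state $x$ is therefore cohesive.

\textbf{Degrees and connectivity.} A link of type (a) that stays inside a trap has $|X|/|Y|=e^{-2s_k}+o(1)$. It adds $\rho_k^-+o(1)$ to the degrees in $Y$. Every other link has $|X|/|Y|=o(1)$. Each class takes part in a number of links bounded independently of $R$ and $N$. Links (b) supply the degree missing at the first levels. Hence every degree is $1+o(1)$.

A zero-sum vector supported on one class is an eigenvector of $L$ with eigenvalue $1+o(1)$. It remains to consider vectors that are constant on classes. In the orthonormal basis of normalized class indicators, a link contributes $-\rho\sqrt{|X|/|Y|}$ to the $(X,Y)$ entry of $L$.

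Delete the row and column of $Z_Q$. Up to $o(1)$ in operator norm, what remains is the direct sum of an identity matrix and two copies of
\[
 I-\sum_k\frac{\xi_k}{2\cosh s_k}\bigl(J^{m_k}+(J^{m_k})^\top\bigr),
\]
where $J$ is the nilpotent shift on $\mathbb R^{N+1}$. As $J$ has norm one, all eigenvalues of this matrix are at least $1-\E\sech S=\E h(S)$. Cauchy interlacing gives $\lambda_2\ge\E h(S)-o(1)$. For large $R$, the graph is thus connected and belongs to $\mathbb G_n(\kappa)$.

\textbf{A slow eigenvalue.} Consider the vectors that are constant on classes and odd under the exchange of the traps. They vanish on all $Z_b$ and form an invariant subspace of $Df(x)$. On this subspace, $Df(x)$ acts as a Metzler matrix $\widehat W$ indexed by $0,\dots,N$. It is the generator of a walk killed beyond level $N$.

Links (a) give jumps $j\to j+m_k$ at rate $\ell\rho_k^+$. For $j\ge m_k$, they also give jumps $j\to j-m_k$ at rate $u\rho_k^-+o(1)$. Set
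\[
 y_j=e^{2\alpha\delta(j-N)},\qquad v_j=\max(1-y_j,0).
\]
For $m\le j\le N$, links (b) lead only to lower levels, so they contribute a nonnegative amount to $(\widehat Wv)_j$. Since $v_j=1-y_j$ and $v_{j'}\ge1-y_{j'}$ for every $j'$,
\begin{align*}
 (\widehat Wv)_j&\ge-y_j\Bigl[\sum_k\bigl(\ell\rho_k^+(e^{2\alpha s_k}-1)+u\rho_k^-(e^{-2\alpha s_k}-1)\bigr)+o(1)\Bigr]\\
 &=-y_j\bigl[2\alpha\sqrt{\ell u}\;\E g_\alpha(S)+o(1)\bigr].
\end{align*}
This is nonnegative for large $R$. Fix $R$ large enough for this bound and for the connectivity bound.

For $j<m$, all jumps land at levels at most $m+R$, and $v_j\ge1/2$ when $N$ is large. Thus
\[
 (\widehat Wv)_j\ge-\dmax y_{m+R}\ge-2\dmax y_{m+R}\,v_j .
\]
Altogether $\widehat Wv\ge-2\dmax y_{m+R}\,v$, with $v\ge0$ and $v\ne0$. By the Collatz-Wielandt inequality, $\widehat W$ has a real eigenvalue $\lambda\ge-2\dmax y_{m+R}$. It is an eigenvalue of $Df(x)$ with a nonconstant eigenvector, so $\lambda\ne0$. We conclude that
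\[
 r(G)\le2\dmax e^{2\alpha\delta(m+R-N)}=O(\dmax n^{-\alpha}).
\]

\section{The closed form of the exponent (Lemma~\ref{lem:K}(iv))}\label{app:closed}
Put $s_0=\sigma/(1+\alpha)\le4/3$, $B=2(1+\alpha)\sinh(\alpha s_0)/\sinh s_0$, and
\[
 F(s)=2\alpha\,g_\alpha(s)\cosh s-B(\cosh s-\cosh s_0).
\]
Then $F(s_0)=F'(s_0)=0$. It suffices to prove $F\ge0$. Indeed, dividing by $\cosh s$ then shows that $\E g_\alpha(S)\le0$ implies $\E\sech S\ge\sech s_0$.

Let $\chi=1+2\alpha$, $s_1=\sigma/\chi$, and $\eta=s_0-s_1=\alpha s_0/\chi$. By~\eqref{eq:g},
\[
 F(s_1+y)=\cosh(\chi y)-A_1\cosh y-A_2\sinh y+\text{const},
\]
where $A_1$ is a constant and $A_2=B\sinh s_1-\sinh(2\alpha s_1)$.

Suppose that $A_2\ge0$. Then $F(s_1-y)\ge F(s_1+y)$ for $y\ge0$. Moreover,
\[
 \frac{F'(s_1+y)}{\sinh y}=\chi\frac{\sinh(\chi y)}{\sinh y}-A_1-A_2\coth y
\]
is strictly increasing for $y>0$ and vanishes at $y=\eta$. So $s_0$ is a global minimizer of $F$, as required.

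It remains to check $A_2\ge0$. Let $\phi(y)=\log(\sinh y/y)$. Since $2\alpha s_1=\alpha s_0+\eta$, the inequality $A_2\ge0$ is equivalent to
\begin{equation}\label{eq:last}
 [\phi(s_0)-\phi(s_0-\eta)]+[\phi(\alpha s_0+\eta)-\phi(\alpha s_0)]\le\log(1+\alpha).
\end{equation}
We have $\phi'(y)=\coth y-1/y\le\min(1,y/3)$ and $\eta\le\alpha s_0$. As $s_0\le4/3$, the left side of~\eqref{eq:last} is at most
\[
 \frac\alpha\chi\Bigl[\frac{s_0^2}3+\min\Bigl(s_0,\frac{2\alpha s_0^2}3\Bigr)\Bigr]
 \le\frac\alpha\chi\Bigl[\frac23+\frac43\min(1,\alpha)\Bigr]
 \le\frac\alpha\chi\bigl[1+\min(1,\alpha)\bigr].
\]
The right side satisfies
\[
 \log(1+\alpha)\ge\frac{2\alpha}{2+\alpha}=\frac\alpha\chi\Bigl[1+\frac{3\alpha}{2+\alpha}\Bigr]\ge\frac\alpha\chi\bigl[1+\min(1,\alpha)\bigr].
\]
This proves~\eqref{eq:last}.

\end{document}
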